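\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\TT}{\mathsf T}
\newcommand{\Stop}{\operatorname{Stop}}
\newcommand{\MinStop}{\operatorname{MinStop}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\HHEnum}{\textsc{HH-Coatom-Enum}}
\newcommand{\HHEx}{\textsc{HH-Coatom-Extension}}
\newcommand{\IncHH}{\textsc{Incremental HH-Coatom}}
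\newcommand{\OutputP}{\mathsf{OutputP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\len}[1]{\|#1\|_{\mathrm{inc}}}

\title{Coatom Enumeration under Regularity and Girth Constraints:
Uniform Representations of Horn Model Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coatoms of the Horn function of a hypergraph are the complements of
its minimal nonempty stopping sets.
Zhu represented every Horn model poset by a hypergraph of rank at most
three and deduced that coatoms cannot be listed in output-polynomial time
unless $\mathsf P=\NP$.
That work left open whether the bound holds for linear three-uniform
hypergraphs, and whether it holds for $(3,3)$-regular Tanner graphs.
We prove that it holds under both restrictions at once.
For fixed $d,k\ge3$ and $g\ge4$, we transform a Horn CNF in linear time
into a $k$-uniform hypergraph of Tanner girth at least $g$, with all
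element frequencies in $\{2,d\}$, whose proper models above one fixed set
form a copy of the source model poset.
All frequencies can be made equal to $d$ if $\gcd(d,k)\le2$, if $k=3$ and
$g\le6$, or if no girth bound is imposed.
The coatoms outside this copy are explicit.
Their number is bounded independently of the formula when $d>k$.
It is at most linear when $d\le k$, and then linearly many are sometimes
necessary.
For $(d,k)$-regular hypergraphs on $n$ elements with $d,k\ge3$ and
$\gcd(d,k)\le2$, we also let the girth grow.
Under the Exponential Time Hypothesis, deciding whether a list omits a
coatom stops being $\NP$-hard at girth $\Theta(\log\log n)$.
Under the same hypothesis, at girth $\varepsilon\log n$ for small fixed
$\varepsilon>0$, enumeration is output-quasipolynomial but not
output-polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

B\'erczi, Boros, and Makino~\cite{BBM} associate with a hypergraph $\cH$
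on a finite set $V$ the definite Horn CNF
\begin{equation}\label{eq:phi}
  \Phi_{\cH}=\bigwedge_{A\in\cH}\ \bigwedge_{v\in A}
  \bigl((A\setminus\{v\})\to v\bigr),
\end{equation}
and call the resulting functions hypergraph Horn.
A model of $\Phi_{\cH}$ is \emph{proper} if it differs from $V$, and the
maximal proper models are the \emph{coatoms}.
A set is a model exactly when its complement meets no hyperedge in a
single element.
In coding theory such complements are the stopping sets of the Tanner
graph of $\cH$, the erasure patterns on which iterative decoding
stalls~\cite{Di}.
Listing the coatoms, a problem known as \HHEnum, thus amounts to listing
the minimal obstructions to this decoder.

The closest earlier work is that of Zhu~\cite{Zhu}.
Its main theorem represents the model poset of any Horn CNF as the
proper-model poset of a linear-size hypergraph of rank at most three.
Together with a reduction of Kavvadias, Sideri, and
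Stavropoulos~\cite{KSS}, this excludes output-polynomial algorithms for
\HHEnum{} unless $\mathsf P=\NP$.
Two further transformations in \cite{Zhu} make the instances
three-uniform with element frequencies at most three, at the cost of
linearly many extra coatoms.
These instances have irregular Tanner graphs with many $4$-cycles, whereas
the classical low-density parity-check codes are regular and are designed
to avoid short cycles.
Zhu accordingly left two cases open: linear three-uniform hypergraphs,
and $(3,3)$-regular Tanner graphs.

Other recent lower bounds do not cover these cases.
Babin~\cite{Babin} showed that the irreducible closed sets of an
implicational base cannot be listed in output-polynomial time unless
$\mathsf P=\NP$.
That result concerns a larger output family and implications that need
not have the form~\eqref{eq:phi}.
Kobayashi, Kurita, and Wasa~\cite{KKW} excluded output-polynomial
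hypergraph dualization under the Exponential Time Hypothesis (ETH), but
the reduction from dualization to \HHEnum{} in \cite{Zhu} bounds neither
rank nor frequency.
Jia et al.~\cite{Jia} proved that minimum distance is $\NP$-complete for
regular Tanner graphs with any fixed degrees at least three.
Their high-girth padding makes unwanted solutions large.
This does not suffice for enumeration, where large minimal solutions must
also be listed.

Our main theorem is a representation by uniform hypergraphs of prescribed
girth and degrees.
Call a hypergraph \emph{$(d,k)$-regular} if every element has frequency
$d$ and every hyperedge has size $k$, and measure girth in the Tanner
graph.
Fix $d,k\ge3$ and $g\ge4$.
From a Horn CNF $\Gamma$ we construct, in linear time, a $k$-uniform
hypergraph of girth at least $g$ and a set $Z$ such that the proper models
containing $Z$ form a poset isomorphic to the model poset of $\Gamma$.
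The hypergraph is $(d,k)$-regular whenever
\begin{equation}\label{eq:admissible}
  \gcd(d,k)\le2,
  \qquad\text{or}\qquad k=3\text{ and }g\le6,
  \qquad\text{or}\qquad g=4 .
\end{equation}
In the other cases every frequency is $2$ or $d$, and if $k=3$ or $d>k$,
only boundedly many elements have frequency two.
The coatoms that do not contain $Z$ are called \emph{auxiliary}.
They have complements of bounded size and can be listed in advance.

The enumeration lower bound follows for all these classes.
The case $(d,k,g)=(3,3,6)$ answers both questions of \cite{Zhu} with one
family of instances.
The case $g=4$ completes the classification of $(d,k)$-regular inputs.
For three-uniform inputs of maximum frequency three, the bound holds at
every fixed girth.

Auxiliary coatoms cannot be avoided in uniform hypergraphs, and we
determine the order of their number.
Our construction has $O(1)$ of them when $d>k$ and at most linearly many
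when $d\le k$.
In the second case, some formulas force a linear number in every
representation.
We also show that a regular hypergraph with $d,k\ge3$ has a number of
coatoms doubly exponential in its girth.
This gives faster output-sensitive algorithms when the girth grows.
For $\gcd(d,k)\le2$ and under ETH, it locates the end of $\NP$-hardness at
girth $\Theta(\log\log n)$, where $n=|V|$.
Table~\ref{tab:results} collects the complexity results.

\begin{table}[t]
\centering
\caption{Results for fixed $d,k\ge3$. Here $g$ is any constant,
$c=c(d,k)>0$, and $0<\varepsilon\le c$ is fixed.
``Hard'' means that \HHEnum{} is not in $\OutputP$ unless
$\mathsf P=\NP$, and that \IncHH{} is $\NP$-complete.}
\label{tab:results}
\small
\begin{tabularx}{\textwidth}{@{}ll>{\raggedright\arraybackslash}X@{}}
\toprule
Input class & Girth at least & Result\\
\midrule
$3$-uniform, frequencies at most $3$ & no condition & hard \cite{Zhu}\\
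\midrule
$(d,k)$-regular & no condition & hard\\
$(d,3)$-regular & $6$ & hard\\
$k$-uniform, frequencies in $\{2,d\}$ & $g$ & hard\\
$(d,k)$-regular, $\gcd(d,k)\le2$ & $c\log\log n$ & hard\\
$(d,k)$-regular & $8\log\log n$ &
  \IncHH{} is not $\NP$-hard under ETH\\
$(d,k)$-regular, $\gcd(d,k)\le2$ & $\varepsilon\log n$ &
  output-quasipolynomial; not in $\OutputP$ under ETH\\
\bottomrule
\end{tabularx}
\end{table}

We use Zhu's representation theorem as a black box.
We also borrow two ideas from \cite[Section~5]{Zhu}: splitting an element
into copies joined by two-element hyperedges, and padding a short
hyperedge with an element that lies in no minimal stopping set.
The main new task is to produce such elements without short cycles and
without low frequencies, and to supply many of them from a bounded number.

Section~\ref{sec:prelim} contains definitions and quoted results.
Section~\ref{sec:rep} proves the representation theorem, and
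Section~\ref{sec:cons} derives the lower bounds at fixed girth.
Section~\ref{sec:thresholds} treats the number of auxiliary coatoms and
growing girth.
Section~\ref{sec:conclusion} states what remains open.
Appendices~\ref{app:kss} and~\ref{app:girth} verify two known
constructions in the form needed here.

\section{Preliminaries}\label{sec:prelim}

We first define what it means for a hypergraph to represent a Horn
formula.
We then record two facts about girth and state the computational problems.
Unless stated otherwise, $d,k\ge3$ are fixed, and implied constants may
depend on them.
Logarithms are binary.

\subsection{Stopping sets and representations}

A Horn CNF $\Gamma$ on $X$ is a set of clauses $A\to b$ and $A\to\bot$,
where $A\subseteq X$ and $b\in X\setminus A$.
Its models, viewed as sets of true variables, form the family
$\Mod(\Gamma)$.
Its length $\len{\Gamma}$ is the total number of variables, clauses, and
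variable occurrences.

A hypergraph $\cH$ has ground set $V(\cH)$ and length
$L(\cH)=|V(\cH)|+|\cH|+\sum_{A\in\cH}|A|$.
Its \emph{rank} is the largest size of a hyperedge, and the
\emph{frequency} of an element is the number of hyperedges containing it.
Intermediate hypergraphs may have repeated hyperedges, which are counted
with multiplicity.
A hypergraph with no repeated or empty hyperedge is \emph{normalized}.

A set $S\subseteq V(\cH)$ is a \emph{stopping set} if $|A\cap S|\ne1$ for
all $A\in\cH$.
We write $\Stop(\cH)$ for the family of stopping sets and $\MinStop(\cH)$
for its minimal nonempty members, the \emph{minimal stopping sets}.
Complementation maps $\Mod(\Phi_\cH)$ onto $\Stop(\cH)$, and it maps the
coatoms onto $\MinStop(\cH)$ \cite[Proposition~2.2]{Zhu}.
A stopping set contains both elements of a two-element hyperedge or
neither.

\begin{definition}\label{def:rep}
Let $X\subseteq V(\cH)$ and $Z\subseteq V(\cH)\setminus X$.
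The pair $(\cH,Z)$ \emph{represents} a Horn CNF $\Gamma$ on $X$ if
$K\mapsto K\cap X$ is an inclusion-order isomorphism
\[
  \{K\in\Mod(\Phi_\cH): Z\subseteq K\ne V(\cH)\}
  \longrightarrow\Mod(\Gamma).
\]
The preimage of a model of $\Gamma$ is its \emph{extension}.
A coatom that does not contain $Z$ is \emph{auxiliary}.
\end{definition}

The domain of this map is upward closed among the proper models.
Hence the coatoms containing $Z$ are exactly the extensions of the maximal
models of $\Gamma$.

\begin{theorem}[{Zhu \cite[Theorem~3.11]{Zhu}}]\label{thm:zhu}
Let $\Gamma$ be a Horn CNF and put $\ell=\len{\Gamma}+1$.
In $O(\ell)$ time one can construct a normalized hypergraph $\cC(\Gamma)$
of rank at most three and length $O(\ell)$ such that
$(\cC(\Gamma),\varnothing)$ represents $\Gamma$.
Extensions are computable in $O(\ell)$ time.
\end{theorem}

The choice $Z=\varnothing$ is not generally available for $k$-uniform
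hypergraphs.
In such a hypergraph with at least one hyperedge, every singleton is a
proper model, so the coatoms cover the ground set and there are at least
two of them.
A definite formula has only one maximal model.

\subsection{Tanner graphs and girth}

The \emph{Tanner graph} of $\cH$ is its bipartite element--hyperedge
incidence graph.
Cycles, distances, and girth of a hypergraph refer to this graph.
Every hypergraph has girth at least four.
Girth at least six means that it is \emph{linear}: two hyperedges share at
most one element.

For an integer $g\ge4$, we define the target class $\TT(d,k,g)$.
If \eqref{eq:admissible} holds, it consists of the normalized
$(d,k)$-regular hypergraphs of girth at least $g$.
Otherwise it consists of the normalized $k$-uniform hypergraphs of girth
at least $g$ with all frequencies in $\{2,d\}$.

The next lemma is standard.
Appendix~\ref{app:girth} proves it by the method of
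Margulis~\cite{Margulis}.

\begin{lemma}\label{lem:girth}
For fixed $a,b\ge2$, a nonempty $(a,b)$-regular hypergraph of girth at
least $g$ can be constructed deterministically in time $2^{O(g)}$.
\end{lemma}

\begin{lemma}\label{lem:far}
Let $J$ be a subgraph of a graph, and call an edge \emph{external} if it
has an end in $J$ but does not belong to $J$.
Suppose that each vertex of $J$ is on at most one external edge, and that
the vertices of $J$ on external edges are pairwise at distance at least
$g$ in $J$.
Then every cycle through an external edge has length at least $g$.
\end{lemma}

\begin{proof}
After entering $J$ along an external edge, the cycle must continue along
an edge of $J$.
It stays in $J$ until it reaches a different vertex on an external edge,
which takes at least $g$ steps.
\end{proof}

\subsection{Computational problems}

We use the three problems of \cite{Zhu}.
In each, the input includes a normalized hypergraph given by incidence
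lists, and sets are written as bit vectors.
\HHEnum{} asks for all coatoms, each once and in any order.
\IncHH{} asks whether a given list of distinct sets consists of coatoms
and omits some coatom.
\HHEx{} asks, for given disjoint sets $P$ and $N$, whether some coatom
contains $P$ and avoids $N$.
Coatoms can be recognized in polynomial time \cite[Lemma~4.1]{Zhu}, so
both decision problems are in $\NP$.

An enumeration problem is in $\OutputP$ if it can be solved in time
polynomial in the combined length of input and output.
We use ETH through its consequence that satisfiability of $3$-CNFs with
$m$ clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ}.

\section{A uniform hypergraph representation of Horn model posets}
\label{sec:rep}

This section converts $\cC(\Gamma)$ into a member of $\TT(d,k,g)$.
Frequencies and girth are easy to adjust as long as two-element hyperedges
are allowed.
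The difficulty is to enlarge the short hyperedges afterwards, and the
first two subsections build the elements used for this purpose.

\subsection{Silent elements and coherent sets}

\begin{definition}
An element is \emph{silent} in a hypergraph if it lies in no minimal
stopping set.
A set $B$ is \emph{coherent} if every minimal stopping set contains $B$ or
is disjoint from $B$.
\end{definition}

The silent elements are those common to all coatoms, the analogue of the
Frattini subgroup of a group.
Two intersecting coherent sets have a coherent union.

We call $\cG$ a \emph{subhypergraph} of $\cH$ if
$V(\cG)\subseteq V(\cH)$ and the hyperedges of $\cG$ form a subfamily of
those of $\cH$.
A stopping set of $\cH$ then restricts to a stopping set of $\cG$, so
\begin{equation}\label{eq:trace}
  T\in\Stop(\cH),\ \ T\cap V(\cG)\ne\varnothing
  \quad\Longrightarrow\quad
  T\supseteq D\ \text{ for some }D\in\MinStop(\cG).
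\end{equation}
The next four lemmas are applications of this fact.

\begin{lemma}\label{lem:coherent}
Let $\cG$ be a subhypergraph of $\cH$, and let $B$ be coherent in $\cG$.
If the remaining hyperedges of $\cH$ meet $V(\cG)$ only within $B$, then
$B$ is coherent in $\cH$.
\end{lemma}

\begin{proof}
Suppose that $T\in\MinStop(\cH)$ contains some but not all elements of
$B$, and take $D$ as in \eqref{eq:trace}.
Since $D$ does not contain $B$, it avoids $B$.
Thus $D$ is a nonempty stopping set of $\cH$ properly contained in $T$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:closing}
Let $B$ be coherent in $\cG$.
Let $\cH$ arise from $\cG$ by adding hyperedges, each consisting of one
fresh element and at least two elements of $B$.
Then the fresh elements are silent in $\cH$.
\end{lemma}

\begin{proof}
A stopping set $T$ containing a fresh element also meets $B$.
Take $D$ as in \eqref{eq:trace}.
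By coherence, $D$ meets each new hyperedge in no element or in at least
two.
Hence $D$ is a stopping set of $\cH$ without fresh elements, and $T$ is
not minimal.
\end{proof}

\begin{lemma}\label{lem:pendant}
Let $\cH$ be the union of hypergraphs $\cG$ and $\cR$ whose ground sets
share exactly one element $v$.
Every element that is silent in $\cG$ is silent in $\cH$.
\end{lemma}

\begin{proof}
Let $p$ be silent in $\cG$, and let $p\in T\in\Stop(\cH)$.
Take $D$ as in \eqref{eq:trace}, so that $p\notin D$.
Put $D'=D$ if $v\notin D$, and $D'=D\cup(T\cap V(\cR))$ otherwise.
The restriction of $D'$ to $V(\cG)$ is $D$, and its restriction to
$V(\cR)$ is empty or equal to that of $T$.
Thus $D'$ is a nonempty stopping set of $\cH$ inside $T\setminus\{p\}$.
\end{proof}

Let $\cG$ and $\cH$ have disjoint ground sets.
To \emph{attach} $\cG$ to $\cH$ is to take their union and insert some
silent elements of $\cG$, possibly none, into hyperedges of $\cH$.
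The following lemma abstracts the argument of \cite[Theorem~5.11]{Zhu}.

\begin{lemma}\label{lem:attach}
Let $\cH'$ arise by attaching $\cG$ to $\cH$.
The stopping sets of $\cH'$ that avoid $V(\cG)$ are exactly the stopping
sets of $\cH$, and
\[
  \MinStop(\cH')=\MinStop(\cH)\mathbin{\dot\cup}\MinStop(\cG).
\]
\end{lemma}

\begin{proof}
A subset of $V(\cH)$ misses the hyperedges of $\cG$, and its intersections
with the other hyperedges are unchanged.
This proves the first claim, and shows that the minimal stopping sets
avoiding $V(\cG)$ are those of $\cH$.

A member of $\MinStop(\cG)$ contains no inserted element, so it is a
stopping set of $\cH'$.
By \eqref{eq:trace}, every stopping set of $\cH'$ meeting $V(\cG)$
contains such a member.
Hence the minimal stopping sets meeting $V(\cG)$ are exactly those of
$\cG$.
\end{proof}

\subsection{Local constructions with prescribed degrees}

A \emph{seed} is a normalized $k$-uniform hypergraph with a nonempty set
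of silent elements of frequency one, called \emph{ports}, in which every
other element has frequency $2$ or $d$.
It is \emph{full} if every other element has frequency $d$.
We give one seed for each alternative in \eqref{eq:admissible}.
The first two raise frequencies by gluing on copies of the following
hypergraph.
A high-girth gadget with a single point of attachment is also used, for a
different purpose, in \cite{Jia}.

\begin{lemma}\label{lem:rooted}
Let $1\le j\le d$ be divisible by $\gcd(d,k)$.
In time $2^{O(g)}$ one can construct a $k$-uniform hypergraph $\cR_j$ of
girth at least $g$ in which one element, the \emph{root}, has frequency
$j$ and all others have frequency $d$.
\end{lemma}

\begin{proof}
Fix nonnegative integers $x,y$ with $xd-yk=j$.
Take $x+y$ disjoint copies of a $(d,k)$-regular hypergraph of girth at
least $g+2$.
Delete one element from each of $x$ copies, which leaves $xd$ hyperedges
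of size $k-1$.
Delete one hyperedge from each of the other $y$ copies, which leaves $yk$
elements of frequency $d-1$.
Insert these elements into distinct short hyperedges, and insert a fresh
root into the remaining $j$.

In each copy, the neighbors of the deleted Tanner vertex are pairwise at
distance at least $g$, and each receives one new incidence.
Lemma~\ref{lem:far} gives the girth bound.
\end{proof}

Identifying the root of a fresh copy of $\cR_j$ with an element raises the
frequency of that element by $j$.
It creates no cycle outside the copy, and by Lemma~\ref{lem:pendant} it
keeps silent elements silent.

\begin{lemma}\label{lem:seed-girth}
For every $g\ge6$, a seed of girth at least $g$ with $d-2$ ports can be
constructed in time $2^{O(g)}$.
If $\gcd(d,k)\le2$, it can be chosen full.
\end{lemma}

\begin{proof}
Take a $(2,k)$-regular hypergraph of girth at least $g$, and split one
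element into elements $u,u'$, one for each of its two hyperedges.
Call the result a \emph{wire} with \emph{ends} $u,u'$.
A path between the ends becomes a cycle when they are identified again, so
their distance is at least $g$.

We claim that $\{u,u'\}$ is coherent in the wire.
Regard the hyperedges as the vertices of a graph, and the elements other
than $u,u'$ as its edges.
Let $T$ be a stopping set containing exactly one end, say $u$.
Then $T\setminus\{u\}$ is a nonempty edge set in which only the hyperedge
containing $u$ can have degree one.
A forest with an edge has two leaves, so $T\setminus\{u\}$ contains a
cycle of this graph.
That cycle is a stopping set, and so $T$ is not minimal.

Now take elements $c_i$ and $b_{ij}$ for $i\in\mathbb Z_{k-1}$ and
$1\le j\le d-2$.
For every $i$, add a fresh wire with ends $c_i,c_{i+1}$ and, for every
$j$, a fresh wire with ends $c_i,b_{ij}$.
When $k=3$, the two elements $c_i$ are joined by two wires.
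By Lemma~\ref{lem:coherent}, the ends of each wire are coherent in the
union.
Hence the set of all $c_i$ and $b_{ij}$ is coherent.
For each $j$, add a fresh element $p_j$ and the hyperedge
\[
  \{p_j\}\cup\{b_{ij}:i\in\mathbb Z_{k-1}\}.
\]
The elements $p_j$ are silent by Lemma~\ref{lem:closing}, and they are the
ports.
Each $c_i$ has frequency $d$, and all other non-ports have frequency two.

A cycle through no end of a wire lies inside one wire.
A cycle through an end uses an incidence of some wire at that end, because
an end lies in at most one added hyperedge.
The end has only this one incidence in that wire, so the cycle traverses
the wire to its other end.
In both cases its length is at least $g$.
As $g\ge6$, there are no repeated hyperedges.

If $\gcd(d,k)\le2$, then $\gcd(d,k)$ divides $d-2$.
Gluing a copy of $\cR_{d-2}$ to each element of frequency two gives a full
seed.
\end{proof}

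This argument does not give a full seed for $d=k=3$.
There we use the Fano plane with one point split into three.

\begin{lemma}\label{lem:seed-fano}
If $k=3$ and $3$ divides $d$, there is a full seed of girth at least six.
\end{lemma}

\begin{proof}
Let $\{e_i,f_i\}$, for $i=1,2,3$, be the perfect matchings of $K_4$.
Take as elements the six edges of $K_4$ and three further elements
$x_1,x_2,x_3$.
Take as hyperedges the four vertex stars of $K_4$ and the three triples
$\{e_i,f_i,x_i\}$.

Let $T$ be a minimal stopping set.
If $x_i\in T$, then $T$ contains $e_i$ or $f_i$, so in any case $T$
contains an edge of $K_4$.
Because of the stars, its edges form a subgraph with no vertex of degree
one.
Such a subgraph of $K_4$ either contains a $4$-cycle or is a triangle.
A $4$-cycle is the union of two perfect matchings and is itself a stopping
set, so in the first case $T$ equals it and contains no $x_i$.
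A triangle has exactly one edge in each perfect matching, so in the second
case $T$ contains every $x_i$.
Thus $\{x_1,x_2,x_3\}$ is coherent.

Add fresh elements $p_1,p_2,p_3$ and the hyperedges
\[
  \{p_1,x_2,x_3\},\qquad\{x_1,p_2,x_3\},\qquad\{x_1,x_2,p_3\}.
\]
The $p_i$ are silent by Lemma~\ref{lem:closing}, and the other nine
elements have frequency three.
No pair of elements lies in two of the ten triples.
This is the required seed for $d=3$.
For $d>3$, glue a copy of $\cR_{d-3}$ of girth at least six to each of the
nine elements.
\end{proof}

\begin{lemma}\label{lem:seed-all}
For all $d,k\ge3$ there is a full seed.
\end{lemma}

\begin{proof}
Let $B=\mathbb Z_{d(k-1)}$, and consider the cyclic intervals
$\{id+s,\ldots,id+s+d-1\}$ with $0\le i\le k-2$ and $s\in\{0,1\}$.
Every element of $B$ lies in two intervals, and the intersection graph of
the intervals is connected.
For each interval $I$, take a fresh set $W_I$ of $k-1$ elements and the
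$d$ hyperedges $W_I\cup\{b\}$ with $b\in I$.

A nonempty stopping set of this hypergraph on $W_I\cup I$ meets $W_I$.
If it has exactly one element there, it contains $I$.
Otherwise it contains a pair from $W_I$, and such a pair is already a
stopping set.
Hence $I$ is coherent.
By Lemma~\ref{lem:coherent}, $B$ is coherent in the union over all
intervals.

Partition $B$ into $d$ sets of size $k-1$.
For each part, add $d-2$ hyperedges, each consisting of that part and its
own fresh port.
The ports are silent by Lemma~\ref{lem:closing}.
All other frequencies equal $d$, and the hyperedges are distinct.
\end{proof}

The ports of a seed may be close together, and each lacks $d-1$
incidences.
The last local construction removes both defects.

\begin{lemma}\label{lem:plug}
Let $g\ge6$, and let a seed of length $2^{O(g)}$ with $O(1)$ ports be
given.
In time $2^{O(g)}$ one can add hyperedges of size $k$ on the ports of
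disjoint copies of the seed so that the resulting hypergraph, called a
\emph{plug}, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Exactly $k$ ports, the \emph{terminals}, have frequency $d-1$, and
      the other ports have frequency $d$.
\item The terminals are silent and pairwise at distance at least $g$.
\item Every cycle of length less than $g$ lies in a copy of the seed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ be $d-1$ times the number of ports.
Take a $(t,k)$-regular hypergraph $\cG$ of girth at least $g+2$.
Replace each element by a copy of the seed, and assign $d-1$ of its $t$
incidences to each port of that copy.
Shrinking each copy back to a vertex turns any cycle not contained in a
copy into a nonempty closed trail in the Tanner graph of $\cG$.
Such a cycle therefore has length at least $g+2$.

Delete one hyperedge inherited from $\cG$, and let its elements be the
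terminals.
This gives (i), (iii), and the distance bound in (ii).
By \eqref{eq:trace}, a stopping set containing a terminal contains a
minimal stopping set of the corresponding copy.
The latter has no port, so it is a smaller nonempty stopping set of the
plug.
Thus the terminals are silent.
\end{proof}

\subsection{Preparing the source hypergraph}

We first fix the frequencies and the girth while keeping the whole
stopping-set poset.
This refines the incidence splitting of \cite[Theorem~5.4]{Zhu}.

\begin{lemma}\label{lem:split}
Let $\cH_0$ be a normalized hypergraph of rank at most three, and let
$g\ge6$.
In time $2^{O(g)}L(\cH_0)$ one can construct a hypergraph $\cH_1$ of rank
at most three and girth at least $g$, with all frequencies equal to $d$,
and a partition of $V(\cH_1)$ into blocks $B_v\ni v$ for $v\in V(\cH_0)$,
such that
\[
  \Stop(\cH_1)=\Bigl\{\bigcup_{v\in S}B_v:S\in\Stop(\cH_0)\Bigr\}.
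\]
\end{lemma}

\begin{proof}
We apply three operations.
First, for each element $v$, add a fresh element $v'$ and two copies of
the hyperedge $\{v,v'\}$.
All frequencies are now at least two.

Second, replace each element of frequency $f$ by $f$ elements, one in each
of its hyperedges, and take every hyperedge so rewritten with multiplicity
$d-2$.
Join the $f$ replacements cyclically by $f$ two-element hyperedges.
All frequencies are now $d$.

Third, take a connected component of a $(d,2)$-regular hypergraph of girth
at least $g+4$.
View it as a $d$-regular graph, and delete a leaf $w$ of a spanning tree
together with its $d$ edges.
The remaining graph $J$ is connected, and the $d$ former neighbors of $w$
are pairwise at Tanner distance at least $g$ in $J$.
Replace each element by a copy of $J$, and assign its $d$ incidences
bijectively to these $d$ neighbors.
All frequencies are still $d$, and the girth is at least $g$ by
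Lemma~\ref{lem:far}.

Let $B_v$ consist of all elements descending from $v$ or $v'$, and give
one of them the name $v$.
Each block is connected by two-element hyperedges, so stopping sets are
unions of blocks.
Every hyperedge either is a pair within one block, or descends from some
$A\in\cH_0$ and consists of one element of $B_v$ for each $v\in A$.
Every $A\in\cH_0$ has a descendant.
Hence $\bigcup_{v\in S}B_v$ is a stopping set exactly when $S$ is.
\end{proof}

A hyperedge $A$ with $|A|\le k$ has $k-|A|$ \emph{vacancies}.
Plugs could fill all of them, but each plug brings its own minimal
stopping sets.
For some degrees, almost all vacancies can be filled more cheaply.

\begin{lemma}\label{lem:reduce}
Suppose that $d>k$ or $d=k=3$, and let $g\ge6$.
Let $\cH_1$ have rank at most $k$, girth at least $g$, and all frequencies
equal to $d$.
By successively attaching hypergraphs of length $2^{O(g)}$, one can obtain
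in time $2^{O(g)}L(\cH_1)$ a hypergraph with the same three properties and
only $2^{O(g)}$ vacancies.
If $d>k$, the attached hypergraphs have no nonempty stopping set.
\end{lemma}

\begin{proof}
We use a hypergraph $\cG$ of girth at least $g$ whose frequencies fall
short of $d$ only at silent elements, by $r$ in total, and which has fewer
than $r$ vacancies.

If $d>k$, let $\cG$ consist of one element $p$ and the hyperedge $\{p\}$.
It has no nonempty stopping set.
Here $r=d-1$, and there are $k-1$ vacancies.

If $d=k=3$, take a connected cubic graph $G$ of Tanner girth at least $g$
on $m=2^{O(g)}$ vertices, and choose a spanning tree.
The hyperedges of $\cG$ are the $m-1$ tree edges and, for each of the
$m/2+1$ other edges $e$, the triple $e\cup\{p_e\}$ with a fresh element
$p_e$.
Every nonempty stopping set meets $V(G)$, and the tree edges force it to
contain $V(G)$.
Since $V(G)$ is a stopping set, the elements $p_e$ are silent.
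Here $r=m+2$, and there are $m-1$ vacancies.

A ball of radius $g$ in the current Tanner graph has at most
$\beta=d^{\,g+1}$ vertices.
While at least $r\beta$ hyperedges have a vacancy, take $r\beta$ of them
and greedily select $r$ that are pairwise at distance at least $g$.
Attach a fresh copy of $\cG$, inserting one silent element into each
selected hyperedge so that all frequencies become $d$.
The girth remains at least $g$ by Lemma~\ref{lem:far}, applied with the
previous Tanner graph as $J$.

If the hyperedges with vacancies are kept in a linked list, a round takes
$2^{O(g)}$ time.
Each round lowers the total number of vacancies, so there are
$O(L(\cH_1))$ rounds.
At the end there are fewer than $kr\beta=2^{O(g)}$ vacancies.
\end{proof}

\subsection{The representation theorem}

The preceding constructions combine to give the main result.

\begin{theorem}\label{thm:main}
For all $d,k\ge3$ there is an integer $\kappa\ge1$ with the following
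property.
Let $\Gamma$ be a Horn CNF, let $g\ge4$ be an integer, and put
$\ell=\len{\Gamma}+1$ and $\sigma=2^{\kappa g}$.
In $O(\sigma\ell)$ time one can construct a representation $(\cH,Z)$ of
$\Gamma$, together with a partition of $Z$ into \emph{cells} of size at
most $\sigma$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\cH\in\TT(d,k,g)$ and $L(\cH)\le\sigma\ell$.
      If $d>k$ or $k=3$, at most $\sigma$ elements have frequency other
      than $d$.
\item The complement of every auxiliary coatom lies within one cell.
      If $d>k$, at most $\sigma$ cells contain such a complement.
\end{enumerate}
Extensions are computable in $O(\sigma\ell)$ time.

In particular, for fixed $g$ the construction takes linear time, and the
number of auxiliary coatoms is $O(\ell)$ in general and $O(1)$ when $d>k$.
\end{theorem}

\begin{proof}
Put $h=\max\{g,6\}$.
If $\gcd(d,k)\le2$ or \eqref{eq:admissible} fails, take the seed of
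Lemma~\ref{lem:seed-girth} with girth at least $h$.
In the remaining cases, take the seed of Lemma~\ref{lem:seed-fano} if
$k=3$, and that of Lemma~\ref{lem:seed-all} if $k>3$.
The chosen seed has girth at least $g$, and it is full whenever
\eqref{eq:admissible} holds.
Build a plug from it with parameter $h$, and proceed as follows.

\begin{enumerate}
\item Apply Lemma~\ref{lem:split} with parameter $h$ to the hypergraph
      $\cC(\Gamma)$ of Theorem~\ref{thm:zhu}, obtaining $\cH_1$.
\item If $d>k$ or $d=k=3$, apply Lemma~\ref{lem:reduce} with parameter
      $h$.
\item Attach fewer than $k$ hypergraphs, each consisting of one element
      and $d$ copies of its singleton hyperedge, so that the number of
      elements becomes divisible by $k$.
      No insertion is made in this step.
\item Let $\delta$ be the number of vacancies.
      Attach $\delta/k$ copies of the plug, using each terminal to fill
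      one vacancy.
\end{enumerate}

If there are $n$ elements and $m$ hyperedges after Step~3, then
$\delta=km-dn$ is divisible by $k$, so Step~4 is well defined.
Let $\cH$ be the result, and put $Z=V(\cH)\setminus V(\cH_1)$.
The cells are the ground sets of the attached hypergraphs.

\emph{Degrees and girth.}
No vacancy remains, so $\cH$ is $k$-uniform.
All elements have frequency $d$, except for the frequency-two elements of
a seed that is not full.
After Step~3 the girth is at least $h$.
By Lemma~\ref{lem:far}, applied to each plug, a cycle through an incidence
inserted in Step~4 has length at least $h$.
Every shorter cycle therefore lies in a plug, and hence in a copy of the
seed.
Thus $\cH$ has girth at least $g$.
Two equal hyperedges would lie on a $4$-cycle and so belong to one copy of
the seed, which is impossible.
Hence $\cH\in\TT(d,k,g)$.

\emph{Models.}
By repeated use of Lemma~\ref{lem:attach}, the stopping sets of $\cH$
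avoiding $Z$ are exactly those of $\cH_1$.
By Lemma~\ref{lem:split}, restriction to $V(\cC(\Gamma))$ maps them
isomorphically onto $\Stop(\cC(\Gamma))$.
Taking complements, restriction maps the proper models of $\Phi_\cH$
containing $Z$ isomorphically onto the proper models of
$\Phi_{\cC(\Gamma)}$.
Theorem~\ref{thm:zhu} now shows that $(\cH,Z)$ represents $\Gamma$.
To extend a model, extend it to $\cC(\Gamma)$, replace each element by its
block, and add $Z$.

\emph{Auxiliary coatoms.}
The complement of an auxiliary coatom is a minimal stopping set meeting
$Z$.
By Lemma~\ref{lem:attach}, it is a minimal stopping set of one attached
hypergraph, so it lies in one cell.
If $d>k$, only plugs have such sets.

\emph{Size.}
Each cell has size $2^{O(g)}$, and the four steps take $2^{O(g)}\ell$
time.
If $d>k$ or $k=3$, Step~2 is performed and $\delta=2^{O(g)}$.
The plugs then have $2^{O(g)}$ elements altogether, and these include all
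elements of frequency two.
A sufficiently large $\kappa$ gives all the stated bounds.
\end{proof}

\section{Complexity consequences}\label{sec:cons}

We now apply Theorem~\ref{thm:main} to formulas whose maximal models are
hard to list.
The source is the reduction of Kavvadias, Sideri, and
Stavropoulos~\cite{KSS}, which is also used in \cite{Zhu}.
Appendix~\ref{app:kss} verifies the following version, which starts from
ordinary satisfiability.

\begin{lemma}\label{lem:kss}
From a $3$-CNF $F$ with $m\ge1$ clauses one can construct in polynomial
time a Horn CNF $\Gamma_F$ of length $\Theta(m)$, a variable $z$, and the
list of all maximal models of $\Gamma_F$ containing $z$.
The formula $F$ is satisfiable if and only if some maximal model of
$\Gamma_F$ omits $z$.
\end{lemma}

\begin{lemma}\label{lem:instance}
Let $F$ be as above and $g\ge4$, and put $\ell=\len{\Gamma_F}+1$ and
$\sigma=2^{\kappa g}$.
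In time $2^{\sigma}(\sigma\ell)^{O(1)}$ one can construct
$\cH\in\TT(d,k,g)$ with at most $\sigma\ell$ elements, an element $z$, and
the list $\cL$ of all coatoms containing $z$, such that $\cL$ omits a
coatom if and only if $F$ is satisfiable.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Gamma_F$.
The complement of an auxiliary coatom lies in a cell, so every auxiliary
coatom contains $z$.
We find all of them by testing the complements of the at most $2^\sigma$
subsets of each cell.
The other coatoms containing $z$ are the extensions of the models listed
in Lemma~\ref{lem:kss}.
The coatoms omitting $z$ are the extensions of the maximal models omitting
$z$, and these exist exactly when $F$ is satisfiable.
\end{proof}

An enumerator decides such an instance by the usual clocked simulation.
Suppose that it runs within $f(\Lambda)$ steps, where $\Lambda$ is the
combined input and output length.
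Let $\Lambda_0$ be the length of $(\cH,\cL)$, and run the enumerator on
$\cH$ for $f(\Lambda_0)$ steps.
Then $F$ is unsatisfiable exactly when the enumerator halts within this
time, having produced the members of $\cL$ and nothing else.

\begin{theorem}\label{thm:hard}
Fix $d,k\ge3$ and $g\ge4$.
On $\TT(d,k,g)$, \HHEnum{} is not in $\OutputP$ unless $\mathsf P=\NP$.
On the same class, \IncHH{} is $\NP$-complete, even if the listed sets are
promised to be coatoms, and \HHEx{} is $\NP$-complete, even with
$P=\varnothing$ and $|N|=1$.
\end{theorem}

\begin{proof}
For fixed $g$, the construction of Lemma~\ref{lem:instance} takes
polynomial time.
The instances $(\cH,\cL)$ and $(\cH,\varnothing,\{z\})$ give the two
decision results.
The clocked simulation with a polynomial $f$ gives the enumeration result.
\end{proof}

\begin{corollary}\label{cor:open}
Assume $\mathsf P\ne\NP$.
\begin{enumerate}[label=(\roman*)]
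\item \HHEnum{} is not in $\OutputP$ on linear $(3,3)$-regular
      hypergraphs.
\item For every fixed $g$, it is not in $\OutputP$ on three-uniform
      hypergraphs of maximum frequency three and girth at least $g$.
\item For fixed positive integers $d$ and $k$, it is in $\OutputP$ on
      $(d,k)$-regular hypergraphs if and only if $\min\{d,k\}\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} to $\TT(3,3,6)$, $\TT(3,3,\max\{g,4\})$, and
$\TT(d,k,4)$.
The positive cases in (iii) are \cite[Theorem~5.3 and Corollary~5.7]{Zhu}.
\end{proof}

\section{Frequency and girth thresholds}\label{sec:thresholds}

In Theorem~\ref{thm:main}, the number of auxiliary coatoms may grow
linearly with the formula when $d\le k$, and doubly exponentially with the
girth.
This section shows that the first dependence is necessary, and that the
second is necessary for regular hypergraphs.
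The second bound then yields the complexity results for growing girth.
We write $\nu(\cH)$ for the number of coatoms.

\subsection{Frequency at most the hyperedge size}

The proof below first finds a small cut, in the way that a zero forcing
set bounds the pathwidth of a graph~\cite{Barioli}.
It then applies a fooling-set argument across that cut.

\begin{theorem}\label{thm:linear}
For every $k\ge3$ there are arbitrarily large definite Horn CNFs $\Gamma$
such that every representation $(\cH,Z)$ of $\Gamma$, with $\cH$
$k$-uniform and of maximum frequency at most $k$, has
$\Omega(\len{\Gamma})$ auxiliary coatoms.
\end{theorem}

\begin{proof}
There are arbitrarily large $6$-regular bipartite graphs whose second
largest eigenvalue is at most $2\sqrt5$~\cite{LPS}.
Let $G$ be such a graph, with vertex classes $U,W$ of size $m$, and put
$X=U\cup W$.
Every partition of $X$ into halves is crossed by at least
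$(6-2\sqrt5)m/2$ edges.
Let $\Gamma$ have the clause $\{u\}\to w$ for each edge $uw$ with $u\in U$
and $w\in W$.
Then $\len{\Gamma}=O(m)$, and $X$ is the only maximal model.
It suffices to show that $\nu=\nu(\cH)$ is $\Omega(m)$, and we may assume
$\nu\le m$.

Write $V=V(\cH)$, and form $V_0$ by choosing one element outside each
coatom.
Then $|V_0|\le\nu$, and no proper model contains $V_0$.
Forward chaining therefore gives a chain
$V_0\subset V_1\subset\cdots\subset V$ in which each step adds the only
missing element of some hyperedge.
Thus $V_i$ contains at least $i$ hyperedges, which account for $ki$ of the
at most $k(\nu+i)$ incidences at its elements.
At most $k\nu$ hyperedges consequently meet both $V_i$ and
$V\setminus V_i$.
Choose $i$ with $|V_i\cap X|=m$, and let $B$ be the union of these
hyperedges.
Then $|B|\le k^2\nu$.

Since $G$ has bounded degree, the edges crossing between $V_i\cap X$ and
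$X\setminus V_i$ include an induced matching $u_1w_1,\ldots,u_tw_t$ of $G$
with $t=\Omega(m)$, where $u_j\in U$.
For $I\subseteq\{1,\ldots,t\}$, the set
\[
  M_I=\{u_j:j\in I\}\cup\bigl(W\setminus\{w_j:j\notin I\}\bigr)
\]
is a model of $\Gamma$, because the matching is induced.
Let $K_I$ be its extension.

Suppose that $K_I\cap B=K_{I'}\cap B$ and $j\in I\setminus I'$.
Let $Y$ be whichever of $V_i$ and $V\setminus V_i$ contains $u_j$, and put
$K=(K_I\cap Y)\cup(K_{I'}\setminus Y)$.
On each hyperedge, $K$ agrees with $K_I$ or with $K_{I'}$, so $K$ is a
model of $\Phi_\cH$.
It contains $Z$ and $u_j$, and it omits $w_j$.
Hence $K$ is a proper model above $Z$ whose restriction violates
$\{u_j\}\to w_j$, contrary to Definition~\ref{def:rep}.
The $2^t$ sets $K_I\cap B$ are therefore distinct, and
$k^2\nu\ge|B|\ge t$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that, for fixed $g$, all
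Horn CNFs have representations in $\TT(d,k,g)$ with boundedly many
auxiliary coatoms if and only if $d>k$.

\subsection{The number of coatoms at large girth}

It is known that the size of a nonempty stopping set grows exponentially
with the girth when frequencies are at least three~\cite{OUVZ}.
We turn this into a bound on the number of minimal stopping sets by
deleting a random independent set.
Complements of independent sets are used similarly in \cite{AG} to count
forts of graphs that need not be minimal.

\begin{proposition}\label{prop:count}
For all $d,k\ge3$ there is a rational $\alpha>0$ such that every nonempty
$(d,k)$-regular hypergraph of girth $g$ satisfies
$\log\nu(\cH)\ge\alpha\,2^{g/4}$.
\end{proposition}

\begin{proof}
Let $S$ be a nonempty stopping set, and put $r=\lfloor(g-1)/4\rfloor$.
In the Tanner subgraph formed by $S$ and the hyperedges meeting it,
elements have degree at least three and hyperedges have degree at least
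two.
At least $2^r$ non-backtracking walks of length $2r$ start at any given
element of $S$.
They end at distinct elements, since $4r<g$.
Hence $|S|\ge s$, where $s=2^{g/4-1}$.

For an element $v$, let $N_v$ be the union of the hyperedges containing
it, and put $D=d(k-1)+1$, so that $|N_v|\le D$.
Mark each element independently with probability $1/D$.
Let $I$ consist of those $v$ that are the only marked element of $N_v$.
Then $\Pr[v\in I]\ge D^{-1}(1-1/D)^{D-1}\ge1/(eD)$.
Each $N_v$ meets $N_w$ for at most $D^2$ elements $w$, so $S$ has at least
$s/D^2$ elements with pairwise disjoint sets $N_v$.
For these elements the events $v\in I$ are independent, and therefore
\[
  \Pr[I\cap S=\varnothing]\le\exp\bigl(-s/(eD^3)\bigr).
\]
The set $I$ meets each hyperedge in at most one element.
As $k\ge3$, its complement is a nonempty stopping set, so $I$ always
avoids some minimal stopping set.
The union bound gives $1\le\nu(\cH)\exp(-s/(eD^3))$, which proves the
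claim.
\end{proof}

For $d>k$ and $\gcd(d,k)\le2$, Theorem~\ref{thm:main} produces at most
$\sigma2^\sigma$ auxiliary coatoms.
Applying the proposition to representations of a definite formula shows
that, for these degrees, the least possible worst-case number is
$2^{2^{\Theta(g)}}$ as $g\to\infty$.

\subsection{Girth growing with the input}

Below, $n$ is the number of elements.
The symbol $\Lambda$ denotes the input length for \IncHH, and the combined
input and output length for \HHEnum.

\begin{theorem}\label{thm:upper}
Fix $d,k\ge3$ and $\varepsilon>0$, and consider $(d,k)$-regular inputs.
\begin{enumerate}[label=(\roman*)]
\item At girth at least $8\log\log n$, \IncHH{} is solvable in time
      $2^{\Lambda^{o(1)}}$.
      Hence it is not $\NP$-hard unless ETH fails.
\item At girth at least $\varepsilon\log n$, \HHEnum{} is solvable in time
      $2^{O((\log\Lambda)^{4/\varepsilon})}$.
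\end{enumerate}
\end{theorem}

\begin{proof}
Testing all subsets finds the coatoms in time $2^{O(n)}$.

In (i), Proposition~\ref{prop:count} gives
$\log\nu(\cH)\ge\alpha(\log n)^2$.
Reject if some listed set is not a coatom.
Otherwise, accept if the list has fewer than
$2^{\lfloor\alpha\lfloor\log n\rfloor^2\rfloor}$ members.
In the remaining case $n\le2^{O(\sqrt{\log\Lambda})}=\Lambda^{o(1)}$, and
we test all subsets.
A polynomial-time reduction from satisfiability of $3$-CNFs would then
decide formulas with $m$ clauses in time $2^{m^{o(1)}}$.

In (ii), the proposition gives
$\log\Lambda\ge\log\nu(\cH)\ge\alpha n^{\varepsilon/4}$.
Thus $n=O((\log\Lambda)^{4/\varepsilon})$, and testing all subsets meets
the bound.
\end{proof}

When $\gcd(d,k)\le2$, the representation theorem shows that only the
constants $8$ and $4$ in these statements can be improved, assuming ETH.

\begin{theorem}\label{thm:lower}
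Fix $d,k\ge3$ with $\gcd(d,k)\le2$.
There is $c>0$ such that the following hold for $(d,k)$-regular inputs.
\begin{enumerate}[label=(\roman*)]
\item At girth at least $c\log\log n$, \IncHH{} is $\NP$-complete, and
      \HHEnum{} is not in $\OutputP$ unless $\mathsf P=\NP$.
\item Assume ETH, and fix $0<\varepsilon\le c$.
      At girth at least $\varepsilon\log n$, \HHEnum{} is not solvable in
      time $2^{O((\log\Lambda)^{c/\varepsilon})}$.
      In particular, it is not in $\OutputP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c=1/(4\kappa)$.
We apply Lemma~\ref{lem:instance}, whose output is $(d,k)$-regular for
every $g$ because $\gcd(d,k)\le2$.
By padding $F$, we may assume that $\ell=\Theta(m)$ exceeds any required
constant.

For (i), take $g=\lfloor\kappa^{-1}\log\log\ell\rfloor$.
Then $\sigma\le\log\ell$, so the construction takes polynomial time.
Moreover $n\le\ell^2$, and hence $g\ge c\log\log n$.
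The proof of Theorem~\ref{thm:hard} now applies.

For (ii), we may assume that $\varepsilon$ is bounded above by a rational
$\varepsilon'<\tfrac32\varepsilon$, and we take
$g=\lceil2\varepsilon'\lceil\log\ell\rceil\rceil$.
Then $\sigma=O(\ell^{3\kappa\varepsilon})=O(\ell^{3/4})$.
Thus $n\le\ell^2$ and $g\ge\varepsilon\log n$.
The pair $(\cH,\cL)$ is constructed in time $2^{O(\ell^{3/4})}$, and its
length $\Lambda_0$ satisfies
\[
  (\log\Lambda_0)^{c/\varepsilon}
  =O\bigl(\ell^{3\kappa c}\bigr)=O\bigl(\ell^{3/4}\bigr).
\]
The clocked simulation of an enumerator with the stated running time would
therefore decide $F$ in time $2^{O(m^{3/4})}$, contrary to ETH.
Since $c/\varepsilon\ge1$, this covers every output-polynomial algorithm.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $d,k\ge3$ and $g\ge4$, every Horn model poset occurs as the
family of proper models above one set in a linear-size $k$-uniform
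hypergraph of girth at least $g$ and frequencies in $\{2,d\}$.
The hypergraph is $(d,k)$-regular under condition~\eqref{eq:admissible},
and the number of auxiliary coatoms has optimal worst-case order in the
length of the formula.
Unless $\mathsf P=\NP$, coatom enumeration is therefore not
output-polynomial even on linear $(3,3)$-regular hypergraphs.
For regular hypergraphs with $\gcd(d,k)\le2$, and under ETH, the
incremental problem loses its $\NP$-hardness at girth
$\Theta(\log\log n)$.
Enumeration nevertheless stays outside $\OutputP$ up to girth $c\log n$.

We have not obtained exact regularity and arbitrary girth together when
$\gcd(d,k)\ge3$.
The cases left open are girth at least eight for $k=3$, and girth at least
six for $k\ge4$.
The method stops at Lemma~\ref{lem:rooted}: counting incidences shows that
$\cR_{d-2}$ exists only if $\gcd(d,k)$ divides $d-2$.
For any fixed triple $(d,k,g)$, a single full seed of girth at least $g$
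would extend the regular representation and the lower bound to that
triple.

\appendix

\section{A satisfiability version of the KSS family}\label{app:kss}

This appendix proves Lemma~\ref{lem:kss}.
The construction is that of \cite{KSS}, as presented in
\cite[Appendix~A]{Zhu}, with the one-in-three constraints replaced by
consistency of literals.

Let $F$ have clauses $C_1,\ldots,C_m$, viewed as sets of literals, and
assume that every variable occurs in a clause.
Let $X$ consist of both literals of every variable and of new variables
$z,y_1,\ldots,y_m$.
The clauses of $\Gamma_F$ are
\[
  \{x,\bar x\}\to z,\qquad
  \{z,\lambda\}\to y_i,\qquad
  \{y_i\}\to z,\qquad
  \{y_1,\ldots,y_m\}\to\bot,
\]
for every variable $x$ of $F$, every $i$, and every $\lambda\in C_i$.
Its length is $\Theta(m)$.

The sets $T_i=X\setminus(C_i\cup\{y_i\})$ are pairwise incomparable
models.
A model containing $z$ omits some $y_i$, hence omits all of $C_i$, and so
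lies in $T_i$.
Thus $T_1,\ldots,T_m$ are exactly the maximal models containing $z$.

The models omitting $z$ are the sets of literals with no complementary
pair.
Such a set lies in $T_i$ exactly when it misses $C_i$.
If $F$ is unsatisfiable, each of them misses some clause and is not
maximal.
If $F$ is satisfiable, the true literals of a satisfying assignment form a
model contained in no $T_i$, and any maximal model above it omits $z$.
\qed

\section{Regular hypergraphs of large girth}\label{app:girth}

This appendix proves Lemma~\ref{lem:girth}, following
Margulis~\cite{Margulis}.
By a theorem of Sanov~\cite{Sanov}, the matrices
\[
  P=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
  Q=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
freely generate a free group.
Number the edges of $K_{a,b}$ by $e=1,\ldots,ab$.
The matrices $\gamma_e=P^eQP^{-e}$ then freely generate a subgroup.
Let the integer $\rho$ bound the absolute row sums of all
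$\gamma_e^{\pm1}$, and put $q=\rho^g+2$.

Form a graph on $V(K_{a,b})\times\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$.
For each edge $e=uw$, with $u$ in a fixed vertex class of $K_{a,b}$, join
$(u,\xi)$ to $(w,\xi\gamma_e)$ for every $\xi$.
This graph covers $K_{a,b}$, so it is the Tanner graph of an
$(a,b)$-regular hypergraph.
It can be written down in time $q^{O(1)}=2^{O(g)}$.

A cycle of length less than $g$ would project to a closed
non-backtracking walk in $K_{a,b}$.
It would give a nonempty reduced word in the $\gamma_e$, of length less
than $g$, whose value is the identity modulo $q$.
The entries of this integer matrix have absolute value at most
$\rho^g=q-2$, so it would be the identity over $\mathbb Z$.
This contradicts freeness.
\qed

\end{document}
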